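# Random-walk domatic partitions: one placement of many items for all users

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-walk domination asks where to store one item so that short random walks find it. We consider $q$ items that compete for storage, and require that every user find every item. We prove a local-to-global theorem for all finite Markov chains and all integer storage capacities. Suppose that each user, taken alone, has a placement in which her $L$-length walk finds each item with probability at least $\alpha$. Then a single placement lets every user find every item in $O(L/\alpha)$ expected steps. No item is dropped and no capacity is exceeded. The constant is absolute, though large.

The proof gives a deterministic polynomial-time constant-factor approximation for minimizing the largest hitting time on strongly connected graphs. If such a graph has at least $q$ nodes, each holding one item, the items can be placed so that every search visits $O(q)$ distinct nodes in expectation. On undirected graphs $6q$ nodes suffice. On unweighted undirected graphs $O(q^3)$ expected steps suffice, which is best possible. For items of unequal popularity, we prove an extension under a bound on the returns of the walk, and show that the distinct-node guarantee does not extend in general.

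## 1 Introduction

Suppose that $q$ items are to be stored on the nodes of a network, and that a user looks for an item by walking at random from her own node. When can the items be arranged so that every user quickly finds every item? And how can such an arrangement be computed?

Li, Yu, Huang and Cheng [14] introduced random-walk domination for one item and an average user. The questions above are its *domatic* version, since they ask for many disjoint dominating sets. There is an obvious necessary condition: we must be able to serve each user when all storage is arranged for her alone. We show that this condition is also sufficient once the walks are lengthened by a constant factor.

### 1.1 Motivation

**Replication in P2P networks.** Cohen and Shenker [7] model a search as a sequence of random probes, so an item stored on a fraction $s$ of the peers is found after about $1/s$ probes. On a given topology, independent random placement achieves this only on average. On a long cycle it leaves gaps of logarithmic length, and when storage is tight it omits some items altogether. We would like a guarantee for each peer.

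**Item and advertisement placement in social networks.** In [14], social browsing is modeled by an $L$-length random walk. A page has few advertising slots, and many advertisers want them. Repeated use of a single-item algorithm may give all the useful slots to the first advertisers. We would like every advertiser to reach every user.

### 1.2 Main contributions

The main result is Theorem 2.2, the local-to-global theorem stated in the abstract. Its constant does not depend on the graph, the capacities or the number of items. The algorithm places the items one at a time, each on a sparse set of nodes. The main step shows that $q-1$ sparse sets cannot use up the storage within reach of any user, even when only one slot remains.

As a consequence, we obtain a constant-factor approximation for the NP-hard problem of minimizing the largest hitting time. We also derive guarantees for all strongly connected graphs with one slot per node, and examine items of unequal popularity. All results are theoretical, and we have not optimized the constants.

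Section 2 defines the problem, Section 3 gives the algorithms, and Section 4 derives further guarantees. The longer proofs are in the Appendix.

### 1.3 Related work

Earlier work on random-walk domination selects one set. Greedy algorithms for averaged objectives appear in [14, 15, 16]. Allagan, Pereyra and Massey [1] treat discounted hitting domination as a submodular cover problem. We know of no earlier constant-factor guarantee for packing many such sets.

The classical domatic number is at most $\delta+1$, where $\delta$ is the minimum degree [6]. This is the bound obtained by serving each node alone. Feige, Halldórsson, Kortsarz and Srinivasan [8] showed that the worst-case gap is asymptotically $\ln n$. The closest precedents for our theorem are due to Ko and Rubenstein [13] and Khuller, Saha and Sarpatwar [12]. They place many resources in a symmetric metric and lose a factor 3 in distance. Their arguments rely on a resource being close when one of its copies is close. A random walk, however, can hit a set quickly although it is unlikely to hit any particular member.

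We borrow several ideas. Algorithm 1 adapts the two-pass proof of the Chvátal–Lovász theorem on quasi-kernels [5], a proof due to Thomassé (see [4]). Theorem 4.3 uses a determinant scaling in the manner of Barthe [3] and Forster [9], together with the classical combination of energy minimization and the maximum principle. Theorem 4.4 is modeled on the density condition for pinwheel scheduling [11].

## 2 Problem Statement

Let $G=(V,E)$ have $n$ nodes, and let $Z_0,Z_1,\dots$ be a random walk that follows each outgoing edge with probability proportional to its weight. Directions and loops are allowed, so this is an arbitrary finite Markov chain. We write $\Pr_u$ and $\mathbb E_u$ when $Z_0=u$. For $S\subseteq V$, let
$$T_S=\min\{t\ge0:Z_t\in S\},\qquad p^L_{uS}=\Pr\nolimits_u[T_S\le L],\qquad h_{uS}=\mathbb E_u[T_S].$$
Thus $p^L_{uS}$ is the probability that $S$ dominates $u$ in the sense of [14].

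### 2.1 The random-walk domatic problem

Each node $v$ has an integer number $c_v\ge0$ of slots, and $c(A)=\sum_{v\in A}c_v$. A *placement* of $q$ items is a list of sets $S_1,\dots,S_q$ such that each $v$ belongs to at most $c_v$ of them. The problem is to find a placement that minimizes
$$H(S_1,\dots,S_q)=\max_{u\in V}\ \max_{1\le i\le q}h_{uS_i}.\tag{1}$$

**Theorem 2.1.** *Minimizing (1) is NP-hard, even for $q=4$, unit capacities and unweighted cubic graphs.*

*Proof.* The proof is in the Appendix. □

We say that $u$ can be *$(L,\alpha)$-served* if some placement, which may depend on $u$, has $p^L_{uS_i}\ge\alpha$ for all $i$.

**Theorem 2.2 (main theorem).** *Let $0<\alpha\le1$. If every node can be $(L,\alpha)$-served, then there is one placement with*
$$h_{uS_i}\le 6\cdot10^6\,L/\alpha\qquad\text{for all }u\text{ and }i.$$

The proof is in Section 3.2. By Markov's inequality, each set $S_i$ then dominates every node with probability at least $1/2$ through walks of length $O(L/\alpha)$.

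**Example 2.1.** Some lengthening is necessary. Take a cycle with unit capacities and $q=3$. Each node can be $(1,1/2)$-served by using itself and its two neighbors. One placement does this for all nodes only if $3$ divides $n$.

**Distinguishing random walks from shortest paths.** For shortest paths in directed graphs, the analogous statement is false. Let $q\ge2$, take unit capacities, and choose $N$ with $\binom Nq\ge qN$. Layer $0$ is a complete digraph on $qN$ nodes. For each $q$-subset of layer $j$, layer $j+1$ has a node pointing to that subset. Every node, taken alone, can be served within distance 1.

Now give each node an item. By the pigeonhole principle, there are sets $X_0,\dots,X_{q-2}$ of size $N$ in successive layers such that each $X_j$ holds a single item and $X_{j+1}$ points only into $X_j$. A node of $X_{q-2}$ is therefore at distance at least $q-1$ from some item.

### 2.2 Search rules and the deficit condition

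We will measure a search both in steps and in distinct nodes. The following definition covers both measures.

**Definition 2.1.** A *search rule* is a stopping time $\sigma$, almost surely finite from every start, such that
$$e(s)=s+\sigma(Z_s,Z_{s+1},\dots)$$
is nondecreasing in $s$. In words, a search that starts later does not end earlier.

The two examples are "stop after $L$ steps" and, on a strongly connected graph, "stop on visiting the $m$-th distinct node," where $m\le n$.

Put $\sigma_0=0$ and $\sigma_{j+1}=e(\sigma_j)$. Each $\sigma_j$ is itself a search rule, whose end map is the iterate $e^j$. Define
$$R_j=\{Z_t:\sigma_{j-1}\le t\le\sigma_j\},\qquad f_j(u,S)=\Pr\nolimits_u[T_S\le\sigma_j].$$
So $R_j$ is the set seen in the $j$-th search, and $f_j(u,S)$ is the probability of finding $S$ within $j$ searches. If $T_X\le\sigma_i$, then $e^j(T_X)\le\sigma_{i+j}$. The strong Markov property therefore gives
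$$f_{i+j}(u,S)\ \ge\ \mathbb E_u\big[f_j(Z_{T_X},S);\ T_X\le\sigma_i\big]\qquad\text{for all }X,S\subseteq V.\tag{2}$$

**Definition 2.2.** The *deficit* of $A\subseteq V$ is $\operatorname{def}(A)=\max\{0,q-c(A)\}$. A search rule is *$\rho$-contracting* if
$$\mathbb E_u[\operatorname{def}(A\cup R_1)]\le\rho\operatorname{def}(A)\qquad\text{for all }u\in V,\ A\subseteq V.\tag{3}$$

**Lemma 2.1.** *(a) If every node can be $(L,\alpha)$-served, then the rule $\sigma=L$ is $(1-\alpha)$-contracting. (b) If $\sigma$ is $\rho$-contracting, then $\sigma_j$ is $\rho^j$-contracting.*

*Proof.* (a) Fix $u$, a placement that serves $u$, and a set $A$ with positive deficit. At most $c(A)$ items are stored in $A$, so we can choose $\operatorname{def}(A)$ items that are not. Each chosen item that the walk finds occupies its own slot in $R_1\setminus A$. Hence $\operatorname{def}(A\cup R_1)$ is at most the number of chosen items that the walk misses. This number has mean at most $(1-\alpha)\operatorname{def}(A)$.

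(b) At each time $\sigma_k$, apply (3) to the node $Z_{\sigma_k}$ and the set $A\cup R_1\cup\dots\cup R_k$. □

## 3 The algorithms

Fix a search rule. We first show how to place one item economically, and then show that this can be done $q$ times.

### 3.1 Sparse sets and the two-pass algorithm

**Definition 3.1.** A set $S$ is *sparse* if $f_4(x,S\setminus\{x\})\le1/25$ for every $x\in S$.

**Lemma 3.1.** *Let $S$ be sparse and $j\le4$. Let $N$ be the number of distinct nodes of $S$ visited by time $\sigma_j$. Then, for every $u$,*
$$\mathbb E_u[N]\le\tfrac{25}{24}f_j(u,S),\qquad \mathbb E_u[(N-1)^+]\le\tfrac1{24}.$$

*Proof.* Suppose the $k$-th distinct node of $S$ is reached at a time $T\le\sigma_j$. Since $\sigma_j\le e^4(T)$, another node of $S$ follows by time $\sigma_j$ with conditional probability at most $1/25$. Thus $\Pr_u[N\ge k+1]\le25^{-k}f_j(u,S)$ for $k\ge0$. Summing gives both bounds. □

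The algorithms use a test that declares a node $v$ to be *far* from a set $X$ or not. We require only that
$$\text{far}\ \Rightarrow\ f_4(v,X)\le\tfrac1{50},\qquad\quad\text{not far}\ \Rightarrow\ f_4(v,X)\ge\tfrac1{100}.\tag{4}$$
The gap allows the probabilities to be estimated.

> **Algorithm 1: TwoPass($U$)**
>
> **Input:** a set $U\subseteq V$, in any order. **Output:** a subset $S\subseteq U$.
>
> 1. $K\leftarrow\emptyset$ and $S\leftarrow\emptyset$.
> 2. For each $v\in U$ in order: if $v$ is far from $K$, add $v$ to $K$.
> 3. For each $v\in K$ in reverse order: if $v$ is far from $S$, add $v$ to $S$.
> 4. Return $S$.

**Lemma 3.2.** *The output $S$ is sparse, and $f_8(v,S)\ge10^{-4}$ for every $v\in U$.*

*Proof.* Let $x\in S$. The members of $S$ that precede $x$ were in $K$ when $x$ passed the test in line 2. Those that follow $x$ were in $S$ when $x$ passed the test in line 3. A union bound gives $f_4(x,S\setminus\{x\})\le2/50$.

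Every $v\in U$ either belongs to $K$ or failed the test in line 2, so $f_4(v,K)\ge1/100$. Likewise, $f_4(v,S)\ge1/100$ for every $v\in K$. Now apply (2) with $X=K$. □

### 3.2 The placement algorithm

> **Algorithm 2: Placement**
>
> **Input:** $G$, the capacities, $q$ and a search rule. **Output:** a placement.
>
> 1. For $i=1,\dots,q$: let $U$ be the set of nodes with a free slot, and store item $i$ on $S_i\leftarrow\text{TwoPass}(U)$.
> 2. Return $S_1,\dots,S_q$.

By Lemma 3.2, an item is easy to find if a free slot was easy to find when the item was placed. The next lemma shows that this is always the case.

**Lemma 3.3 (free slots stay within reach).** *Suppose the search rule is $1/32$-contracting. Let $S_1,\dots,S_{q-1}$ be sparse sets, possibly empty, that respect the capacities. Let $U$ be the set of nodes with a free slot. Then $f_3(u,U)\ge1/10$ for every $u$.*

*Proof.* The proof is in the Appendix. □

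The idea is as follows. Each search sees nearly $q$ slots, while each sparse set contributes little more than one node to three consecutive searches. A walk that sees no free slot must therefore return to the same nodes. Near a node to which it returns, each item is either stored exactly once or rarely seen. Applying (3) to the frequently seen nodes cancels the items of the first kind exactly. The rarely seen items cannot fill the remaining deficit.

From now on, let $C=1.1\cdot10^6$.

**Theorem 3.1.** *If the search rule is $1/32$-contracting, Algorithm 2 returns a placement such that*
$$\Pr\nolimits_u[T_{S_i}>\sigma_{11t}]\le(1-10^{-5})^t$$
*for all $u$, $i$ and integers $t\ge0$. For the rule $\sigma=L$, this gives $h_{uS_i}\le CL$.*

*Proof.* Consider round $i$. The earlier sets are sparse by Lemma 3.2. After padding them with empty sets, Lemma 3.3 gives $f_3(u,U)\ge1/10$ for every $u$. Lemma 3.2 and (2) then give $f_{11}(u,S_i)\ge10^{-5}$ for every $u$. Apply this at times $0,\sigma_{11},\sigma_{22},\dots$. The expected number of blocks of eleven searches is at most $10^5$. □

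*Proof of Theorem 2.2.* Let $j=\lceil4/\alpha\rceil\le5/\alpha$. Since $(1-\alpha)^j\le e^{-4}<1/32$, Lemma 2.1 shows that the rule $\sigma=jL$ is $1/32$-contracting. Theorem 3.1 gives $h_{uS_i}\le5CL/\alpha$. □

**Complexity analysis.** Algorithm 2 makes at most $2nq$ tests. To satisfy (4), it suffices to estimate $f_4(v,X)$ within $1/200$ and compare the estimate with $3/200$. By Hoeffding's inequality, $O(\log(2nq/\delta))$ fresh walks per test make all tests correct with probability at least $1-\delta$. The placement of Theorem 2.2 is thus found using
$$O\big(qnL\,\alpha^{-1}\log(2nq/\delta)\big)$$
simulated steps. The placements that serve individual users are never computed.

**Theorem 3.2.** *Let $G$ be strongly connected with rational weights, and let $c(V)\ge q$. A placement whose value (1) is at most $64C$ times the optimum can be computed deterministically, in time polynomial in $q$ and the input size.*

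*Proof.* Let $H^*$ be the optimum. If every $c_v\ge q$, store every item everywhere. Otherwise $1\le H^*<\infty$.

Run Algorithm 2 with $\sigma=L$ for $L=1,2,4,\dots$. Evaluate each output by solving the linear equations for hitting times, and stop when its value is at most $CL$. If $L\ge32H^*$, Markov's inequality shows that the optimal placement $(L,31/32)$-serves every node. By Lemma 2.1 and Theorem 3.1, we stop with $L\le64H^*$.

By Cramer's rule, $\log H^*$ is polynomial in the input size. For $v\notin X$, a test needs $1-(Q^{4L}\mathbf 1)_v$, where $Q$ is the transition matrix restricted to $V\setminus X$. Compute the power by repeated squaring, rounding entries down to $b$ bits. Each squaring at most doubles the error in the maximum row-sum norm and adds at most $n2^{-b}$. Hence $b=O(\log(2nL))$ suffices. □

## 4 Further guarantees

In this section $G$ is strongly connected, every node has one slot, and $q\le n$. Let $D_S$ be the number of distinct nodes visited up to and including time $T_S$. It counts the peers that a search disturbs.

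### 4.1 Items of equal popularity

**Theorem 4.1.**

*(a) There is a placement such that $\Pr_u[D_{S_i}>11qt]\le(1-10^{-5})^t$ for all $u$, $i$ and integers $t\ge0$. In particular, $\mathbb E_u[D_{S_i}]\le Cq$.*

*(b) If $G$ is simple, undirected and unweighted, there is a placement with $h_{uS_i}=O(q^3)$ for all $u$ and $i$.*

*Both orders of growth are best possible.*

*Proof.* (a) The rule that stops at the $q$-th distinct node is $0$-contracting, and $11t$ searches see at most $11qt$ nodes. Apply Theorem 3.1. Conversely, if all items are stored, the values $D_{S_1},\dots,D_{S_q}$ are distinct positive integers. Their average is therefore at least $(q+1)/2$.

(b) Barnes and Feige [2] proved that the walk on any connected simple graph with at least $q$ nodes visits $q$ distinct nodes in $O(q^3)$ expected steps, from any start. By Markov's inequality, a rule $\sigma=L$ with $L=O(q^3)$ is $1/32$-contracting. Apply Theorem 3.1.

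For the lower bound, attach a path to a clique on $a=\lfloor q/2\rfloor$ nodes. Some item is absent from the clique and from the first $q-1-a$ nodes of the path. A walk from the clique must cross at least $q/2$ path edges to find it. Each crossing takes at least $a(a-1)$ expected steps. □

The placement in (a) does not depend on $L$. If we accept a constant-factor loss in the number of items, it competes with every tailored placement, at every walk length, without lengthening the walks.

**Theorem 4.2.** *For each $0<\varepsilon<1/2$ there is an integer $K=O(\varepsilon^{-1}\log\varepsilon^{-1})$ with the following property. Let $S_1,\dots,S_q$ be the placement of Theorem 4.1(a). For all $u$, $i$ and $L$, and every placement $O_1,\dots,O_{Kq}$ of $Kq$ items,*
$$p^L_{uS_i}\ \ge\ \frac1{Kq}\sum_{j=1}^{Kq}p^L_{uO_j}-\varepsilon.$$

*Proof.* Let $t=\lceil10^5\ln(2/\varepsilon)\rceil$ and $K=\lceil22t/\varepsilon\rceil$. Let $\beta$ be the probability that the $L$-length walk from $u$ sees at least $11qt$ distinct nodes. Theorem 4.1(a) gives $p^L_{uS_i}\ge\beta-\varepsilon/2$. The walk meets at most one set $O_j$ per distinct node, so $\sum_jp^L_{uO_j}\le11qt+\beta Kq\le(\beta+\vareps/2)Kq$. □

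On undirected graphs, a separate existence proof gives a small constant.

**Theorem 4.3.** *Every connected weighted undirected graph with at least $q$ nodes has a placement with $\mathbb E_u[D_{S_i}]\le6q$ for all $u$ and $i$.*

*Proof.* The proof is in the Appendix. □

### 4.2 Items of unequal popularity

Popular items should be found sooner, so we now give item $i$ its own walk length $L_i\ge1$. Define
$$g(L)=\max_w\sum_{t=0}^{L-1}\Pr\nolimits_w[Z_t=w].$$

**Theorem 4.4.** *If $\sum_ig(L_i)/L_i\le2/5$, there is a placement with $h_{uS_i}\le CL_i$ for all $u$ and $i$.*

*Proof.* Order the items so that $L_1\le\dots\le L_q$. Run Algorithm 2 with the rule $\sigma=L_i$ in round $i$.

By Lemma 3.1, any $L_i$ consecutive positions of the walk contain at most $25/24$ distinct nodes of $S_i$ in expectation. They therefore contain at most $\frac{25}{24}g(L_i)$ visits to $S_i$ in expectation. For the free set $U$ in round $j$, Markov's inequality gives
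$$\Pr\nolimits_u[T_U\ge L_j]\le\frac1{L_j}\sum_{i<j}\Big\lceil\frac{L_j}{L_i}\Big\rceil\frac{25}{24}g(L_i)\le\frac{25}{12}\cdot\frac25=\frac56.$$
This bound replaces Lemma 3.3 in the proof of Theorem 3.1. □

**Example 4.1.** Let $G$ be a regular undirected graph whose transition matrix has all eigenvalues, except the largest, in $[-\lambda,\lambda]$ with $\lambda<1$. Then $g(L)\le L/n+1/(1-\lambda)$. Suppose $q\le n/5$, and give the items positive shares $s_i$ summing to 1. Theorem 4.4 applies with $L_i=\lceil5/((1-\lambda)s_i)\rceil$. On an expander, every peer thus finds item $i$ in $O(1/s_i)$ expected steps, as in the probe model of [7].

For equal shares, Theorem 4.1(a) gives $O(1/s_i)$ distinct nodes with no assumption on returns. For unequal shares, this is false.

**Theorem 4.5.** *For every integer $K\ge1$ there are a weighted tree and shares $s_i\ge1/n$, with $\sum_is_i\le1$, such that every placement has $\mathbb E_u[D_{S_i}]>K/s_i$ for some $u$ and $i$.*

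*Proof.* The proof is in the Appendix. □

## 5 Conclusions

When all items have the same target walk length, serving all users together costs only a constant factor more than serving the hardest user alone. This holds for every finite Markov chain and every assignment of integer capacities, and a greedy algorithm finds the placement.

Several questions remain. The first is the best constant in Theorem 2.2, where our bound is far too large to predict practical performance. The second is whether unequal walk lengths can be approximated within a constant factor without a bound on returns. The third is whether a constant number of slots per node removes the obstruction in Theorem 4.5.

## Appendix

**Proof of Theorem 2.1.** It is NP-complete to decide whether a cubic graph has a 4-coloring in which every node has exactly one neighbor of each other color [10]. Components can be treated separately, so assume that the graph is connected. Such a coloring has $H=3$.

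Conversely, suppose a placement has $H\le3$. By Kac's formula, the mean return time to $S_i$ from a uniform node of $S_i$ is $n/|S_i|$. This is at most $1+H\le4$. The four sets are disjoint, so equality holds for each of them. Hence $h_{vS_i}=3$ for every neighbor $v$ of a node in $S_i$.

Outside $S_i$, the hitting time is one plus its average over the neighbors. Its minimum outside $S_i$ is therefore attained next to $S_i$. It follows that $h_{vS_i}=3$ for all $v\notin S_i$. The same equation now forces each such $v$ to have exactly one neighbor in $S_i$. □

**Proof of Lemma 3.3.** Put $\rho=1/32$. Nodes outside $U$ are full, so
$$c(X)=\sum_{i=1}^{q-1}|S_i\cap X|\qquad\text{whenever }X\cap U=\emptyset.\tag{5}$$
For a node $w$, define the return probability
$$r(w)=\Pr\nolimits_w[Z_t=w\text{ for some }t\in[\sigma_1,\sigma_3]].$$

**Fact 1.** *For every $w$, $\ r(w)\le\frac7{12}+\frac\rho2+\frac12f_1(w,U)$.*

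Let $Y=\{x:f_3(x,\{w\})\ge1/2\}$ and $Y'=Y\setminus U$. Suppose the walk from $w$ first leaves $Y$ at a time $T\le\sigma_1$. With conditional probability at least $1/2$, it avoids $w$ throughout $[T,e^3(T)]$. This interval contains $[\sigma_1,\sigma_3]$. Hence $f_1(w,V\setminus Y)\le2(1-r(w))$, and
$$\Pr\nolimits_w[R_1\subseteq Y']\ \ge\ 2r(w)-1-f_1(w,U).\tag{6}$$

If $x\in S_i\cap Y$, then (2) gives $f_4(x,S_i\setminus\{x\})\ge\frac12f_1(w,S_i\setminus\{x\})$. By sparsity,
$$f_1(w,S_i\setminus\{x\})\le\tfrac2{25}\qquad\text{for all }x\in S_i\cap Y.\tag{7}$$

Let $A=\{x\in Y':f_1(w,\{x\})>2/25\}$. If $S_i$ contains a node $a\in A$, then (7) shows that $S_i\cap Y=\{a\}$. By (5), exactly $c(A)$ of the $q-1$ sets meet $A$. Thus $\operatorname{def}(A)\ge1$, and exactly $\operatorname{def}(A)-1$ sets avoid $A$.

Only these latter sets can meet $Y'\setminus A$. If $S_i$ contains some $x\in Y'\setminus A$, then (7) and the definition of $A$ give $f_1(w,S_i)\le4/25$. Lemma 3.1 then gives $\mathbb E_w|S_i\cap R_1|\le1/6$. Using (5) again,
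$$\mathbb E_w\big[c((R_1\cap Y')\setminus A)\big]\le\operatorname{def}(A)/6.$$

On every trajectory,
$$\operatorname{def}(A\cup R_1)\ \ge\ \operatorname{def}(A)\,\mathbf 1[R_1\subseteq Y']-c((R_1\cap Y')\setminus A).$$
Take expectations, apply (3), and divide by $\operatorname{def}(A)$. We obtain $\Pr_w[R_1\subseteq Y']\le\rho+1/6$. Together with (6), this proves Fact 1.

Now fix $u$ and put $p=f_3(u,U)$.

**Fact 2.** *For every $i$, $\ \mathbb E_u\big[|S_i\cap R_1|+|S_i\cap R_3|\big]\le\frac53+\frac\rho2+\frac p2$.*

Let $T=T_{S_i}$, and let $B$ be the event that $T\le\sigma_1$ and $Z_T\in R_3$. Let $N$ count the distinct nodes of $S_i$ visited by time $\sigma_3$. The first of these nodes belongs to both $R_1$ and $R_3$ only on $B$. Therefore
$$|S_i\cap R_1|+|S_i\cap R_3|\le1+\mathbf 1_B+2(N-1)^+.$$

If $T\le\sigma_1$, then $[\sigma_2,\sigma_3]\subseteq[e(T),e^3(T)]$. By the strong Markov property, Fact 1 and (2),
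$$\Pr\nolimits_u[B]\le\mathbb E_u[r(Z_T);\,T\le\sigma_1]\le\tfrac7{12}+\tfrac\rho2+\tfrac12f_2(u,U).$$
We have $f_2(u,U)\le p$, and Lemma 3.1 gives $2\,\mathbb E_u[(N-1)^+]\le1/12$. Adding these bounds proves Fact 2.

To finish, observe that (5) implies, on every trajectory,
$$\operatorname{def}(R_1)+\operatorname{def}(R_3)\ \ge\ 2q\,\mathbf 1[T_U>\sigma_3]-\sum_{i=1}^{q-1}\big(|S_i\cap R_1|+|S_i\cap R_3|\big).$$
Apply (3) with $A=\emptyset$ at times $0$ and $\sigma_2$. The left side has mean at most $2\rho q$, so Fact 2 gives
$$2\rho\ \ge\ 2(1-p)-\Big(\frac53+\frac\rho2+\frac p2\Big).$$
Hence $p\ge\frac2{15}-\frac1{32}>\frac1{10}$. □

**Proof of Theorem 4.3.** If $n\le2q$, any placement that stores all the items works. Assume $n>2q$. Let $\Lambda$ be the weighted Laplacian, and let $d_v$ be the weighted degrees.

*Scaling.* For $y\in\mathbb R^V$, put
$$F(y)=\ln\det\big(\Lambda+\operatorname{diag}(\exp y_v)\big)-\frac1{2q}\sum_vy_v.$$
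The determinant equals $\sum_{X\ne\emptyset}\det(\Lambda_{V\setminus X})\exp(\sum_{v\in X}y_v)$, where $\Lambda_{V\setminus X}$ is a principal submatrix. Since the graph is connected, all these coefficients are positive.

The convex hull of the nonzero 0/1 vectors is $\{z\in[0,1]^V:\sum_vz_v\ge1\}$, and $\mathbf 1/(2q)$ lies in its interior. Thus $F(y)\to\infty$ as $\|y\|\to\infty$, and $F$ has a minimizer. At the minimizer, let $\kappa_v=\exp y_v$ and $\Gamma=(\Lambda+\operatorname{diag}\kappa)^{-1}$. The gradient vanishes, which means that $\kappa_v\Gamma_{vv}=1/(2q)$ for all $v$.

A *run* is a walk that is stopped, at each visit to $v$, with probability $\kappa_v/(d_v+\kappa_v)$. By the first-step equations, a run from $u$ visits $w$ with probability $\Gamma_{uw}/\Gamma_{ww}=2q\,\Gamma_{uw}\kappa_w$. Since $\Gamma\kappa=\mathbf 1$, a run from any node sees exactly $2q$ distinct nodes in expectation.

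*Balancing.* Choose a partition $S_1,\dots,S_q$, with empty parts allowed, that minimizes
$$\sum_i\sum_{v,w\in S_i}\kappa_v\Gamma_{vw}\kappa_w.$$
Let $\phi_i(u)=2q\sum_{w\in S_i}\Gamma_{uw}\kappa_w$. This is the expected number of distinct nodes of $S_i$ in a run from $u$. Since $\Gamma$ is symmetric, moving $v$ from $S_i$ to $S_j$ changes the objective by
$$\kappa_v\big(\phi_j(v)-\phi_i(v)+1\big)/q.$$
Thus $\phi_i-\phi_j\le1$ on $S_i$.

Outside $S_i$ we have $(\Lambda+\operatorname{diag}\kappa)(\phi_i-\phi_j)\le0$, so $\phi_i-\phi_j$ cannot attain a positive maximum there. Hence $\phi_i-\phi_j\le1$ everywhere. Since $\sum_i\phi_i=2q$, we conclude that $1\le\phi_i\le3$.

By the strong Markov property, $\phi_i(u)$ is at most 3 times the probability that a run from $u$ hits $S_i$. That probability is therefore at least $1/3$. Start a new run wherever the previous one stops. The resulting trajectory is the ordinary walk. It needs at most 3 runs in expectation, and each run sees $2q$ distinct nodes in conditional expectation. Thus $\mathbb E_u[D_{S_i}]\le6q$. □

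**Proof of Theorem 4.5.** Item $0$ has share $1/2$. We grow a rooted tree of depth $4K+1$, processing its internal nodes in breadth-first order. Suppose the tree has $n_b$ nodes when the $b$-th internal node is processed.

- Create a group of $n_b+1$ items, each with share $t_b=2^{-b-1}/(n_b+1)$.
- Give the node a batch of $2K/t_b+1$ children, joined to it by edges of weight $\eta^b$.

The tree is finite, the shares sum to at most 1, and each share is at least $1/n$.

For sufficiently small $\eta>0$, each of the following events has probability at least $1/2$:

1. A walk from a given leaf moves straight to the root.
2. For a given $b$, a walk from the root visits all of batch $b$ before any node of a later batch.

The first claim holds because, as $\eta\to0$, the edge to a parent outweighs all edges to children. For the second, let $x$ be in batch $b$ and $y$ in a later batch. The resistance from the root to $x$ is at most $n\eta^{-b}$, and the resistance between $x$ and $y$ is at least $\eta^{-b-1}$. The gambler's ruin formula on the $x$–$y$ path shows that $y$ precedes $x$ with probability at most $n\eta$. A union bound completes the claim.

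Suppose a placement has $\mathbb E_u[D_{S_i}]\le K/s_i$ for all $u$ and $i$. Some item of group $b$ is absent from the first $n_b$ nodes. If it were also absent from batch $b$, the second event would make its expected cost from the root exceed $K/t_b$. So every batch contains a node that does not hold item $0$.

Following such children from the root gives a path of $4K+1$ nodes without item $0$, ending at a leaf $u$. The first event gives $\mathbb E_u[D_{S_0}]\ge(4K+1)/2>K/s_0$, a contradiction. □

## References

[1] J. D. Allagan, K. Pereyra, and W. A. Massey. Discounted hitting domination on graphs with submodularity, complexity and exact algorithms. arXiv:2609.31535, 2026.

[2] G. Barnes and U. Feige. Short random walks on graphs. *SIAM J. Discrete Math.*, 9(1), 1996.

[3] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134, 1998.

[4] J. A. Bondy. Short proofs of classical theorems. *J. Graph Theory*, 44, 2003.

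[5] V. Chvátal and L. Lovász. Every directed graph has a semi-kernel. In *Hypergraph Seminar*, Lecture Notes in Mathematics 411, 1974.

[6] E. J. Cockayne and S. T. Hedetniemi. Towards a theory of domination in graphs. *Networks*, 7, 1977.

[7] E. Cohen and S. Shenker. Replication strategies in unstructured peer-to-peer networks. In *SIGCOMM*, 2002.

[8] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.*, 32(1), 2002.

[9] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65(4), 2002.

[10] P. Heggernes and J. A. Telle. Partitioning graphs into generalized dominating sets. *Nordic J. Comput.*, 5(2), 1998.

[11] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel. The pinwheel: a real-time scheduling problem. In *HICSS*, 1989.

[12] S. Khuller, B. Saha, and K. K. Sarpatwar. New approximation results for resource replication problems. In *APPROX*, 2012.

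[13] B.-J. Ko and D. Rubenstein. Distributed self-stabilizing placement of replicated resources in emerging networks. *IEEE/ACM Trans. Netw.*, 13(3), 2005.

[14] R.-H. Li, J. X. Yu, X. Huang, and H. Cheng. Random-walk domination in large graphs: problem definitions and fast solutions. arXiv:1302.4546, 2013.

[15] C. Mavroforakis, M. Mathioudakis, and A. Gionis. Absorbing random-walk centrality: theory and algorithms. arXiv:1509.02533, 2015.

[16] H. Xia, W. Xu, Z. Zhang, and Z. Zhang. Means of hitting times for random walks on graphs: connections, computation, and optimization. arXiv:2412.11160, 2024.
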